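# The Step Size Threshold of a Gauss-Seidel Proximity Algorithm for the Anisotropic L1/TV Denoising Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Micchelli, Shen and Xu proved that their proximity algorithm for the L1/TV model converges when its step parameter satisfies $\rho\|B\|^2<1$. They gave no proof for its accelerated version, which uses a component-wise Gauss-Seidel sweep. We extend their theorem to Gauss-Seidel sweeps when $B$ is the incidence matrix of a graph and the regularizer is separable. For the anisotropic L1/TV model with $m$ pixels, the accelerated algorithm converges linearly, for all data and all initial vectors, if $\rho\le c/m^2$ with an absolute constant $c$. The order $m^{-2}$ is sharp. For every sufficiently large square grid we construct an image whose unique solution is unstable for all $\rho\in[C/m^2,1/2]$, and on which, for some $\rho<C/m^2$ and suitable initial vectors, the iterates do not converge. The isotropic model is not covered.

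## 1 Introduction

The L1/TV model removes impulsive noise from an image $x\in\mathbb R^m$ by solving

$$\min\{\lambda\|u-x\|_1+\varphi(Bu):u\in\mathbb R^m\},\tag{1}$$

where $\lambda>0$, $B$ is a difference matrix and $\varphi$ is a norm. Li, Micchelli, Shen and Xu [13] proposed two algorithms for (1). Their Algorithm 1 updates all pixels simultaneously, and their Theorem 3.5 states that it converges if $\rho\|B\|^2<1$. Their Algorithm 2, which is the one they test, uses each new pixel value as soon as it is available. It is stated with the restriction $\rho<1/8$ taken from Algorithm 1, but the convergence theorem does not apply to it.

Algorithm 1 is a form of the Chambolle-Pock method [4] and is now well understood. It converges for $\rho\|B\|^2<4/3$, and this constant is optimal [1, 7]. See [12, 18] for recent developments.

Work on Gauss-Seidel sweeps falls into two groups. In the first, the iteration is changed so that convergence can be proved, by symmetrizing the sweep [3], adding a correction step [8], using older iterates [14], or damping the multiplier update [11]. In the second, the sweep is left as it is. This is common practice in the split Bregman method [6], where it forfeits the usual guarantee [16]. Such a scheme is a multi-block alternating direction method, and these can diverge [5]. The counterexample of [5] is not a total-variation problem, and we know of no published result that decides the convergence of Algorithm 2.

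In this paper we determine the order of the admissible step size of Algorithm 2 for the anisotropic model. We study a scheme in which a triangular matrix $W$ specifies how the new pixel values are used. Suppose that $B$ is the incidence matrix of a graph, $\varphi$ is separable, and a primal-dual solution exists. We prove convergence under the condition

$$\sqrt\rho\,\Big(\tfrac{\sqrt3}{2}\|B\|+1400\,wm\Big)<1,\tag{2}$$

where $w$ is the largest absolute row or column sum of $W$. For $W=0$ this is the known optimal condition $\rho\|B\|^2<4/3$. For Algorithm 2 we have $w=2$, and (2) is a bound of order $m^{-2}$ that does not depend on the image or on $\lambda$. We then show that on large grids this order cannot be improved. In particular, $\rho<1/8$ does not guarantee that Algorithm 2 converges from arbitrary initial vectors.

The difficulty is that $W$ is not symmetric, so the usual energy estimate contains a term that does not telescope. We split this term into a telescoping part and a small remainder. To do so we use the homotopy formula from the Poincaré lemma, along a path on which pixels with close values fuse. The path is a nonsymmetric variant of the one used in convex clustering [10], and the estimate of the remainder follows the proof of the $L^2$ maximal inequality. The lower bound uses the classical observation that nonconservative coupling can destabilize oscillators of equal frequency [15].

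Section 2 describes the scheme and Section 3 proves its convergence. Section 4 states the results for denoising. Section 5 constructs the unstable image, and Section 6 concludes.

## 2 A Characterization and an Algorithm

We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm. Throughout, $B$ is an $n\times m$ matrix and $\varphi$ is a proper, lower semicontinuous, convex function on $\mathbb R^n$. For $\alpha,\beta>0$ we set $\rho:=\beta/(\lambda\alpha)$ and $B_\rho:=I-\rho B^\top B$. The set of primal-dual solutions is

$$Z:=\{(u,b):\ -\beta B^\top b\in\lambda\,\partial\|\cdot\|_1(u-x),\ \ \beta b\in\partial\varphi(Bu)\}.$$

If $(u,b)\in Z$, then $u$ solves (1). The set $Z$ is nonempty when $\varphi$ is a norm. Its nonemptiness is also used in the proof of [13, Theorem 3.5].

Let $W$ be a strictly lower triangular $m\times m$ matrix, and let $w$ be the largest of its absolute row and column sums. The $\ell^1$, $\ell^2$ and $\ell^\infty$ operator norms of $W$ are then at most $w$. From arbitrary $(u^0,d^0,b^0)$ we iterate

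$$\begin{cases}
u^{k+1}=x+\operatorname{prox}_{\frac1\alpha\|\cdot\|_1}\big(B_\rho u^k+\rho W(u^{k+1}-u^k)-x-\rho B^\top(b^k-d^k)\big),\\
d^{k+1}=\operatorname{prox}_{\frac1\beta\varphi}(Bu^{k+1}+b^k),\\
b^{k+1}=b^k+Bu^{k+1}-d^{k+1}.
\end{cases}\tag{3}$$

Since $W$ is strictly triangular, the first line determines the components of $u^{k+1}$ one after another. For $W=0$ we obtain scheme (10) of [13]. Each $(u,b)\in Z$ gives a fixed point $(u,Bu,b)$ of (3).

Set $b^{-1}:=b^0-Bu^0+d^0$ and

$$M:=I-\rho W,\qquad a^k:=u^{k+1}-u^k,\qquad c^k:=b^k-b^{k-1}.$$

Then $Bu^0-d^0=c^0$.

**Proposition 2.1.** *If $Bu^k-d^k=c^k$, then step $k$ of (3) is equivalent to*

$$s^{k+1}:=-\rho^{-1}Ma^k-B^\top(2b^k-b^{k-1})\in\tfrac\lambda\beta\,\partial\|\cdot\|_1(u^{k+1}-x),\tag{4}$$

$$Bu^{k+1}-d^{k+1}=c^{k+1},\qquad \beta b^{k+1}\in\partial\varphi(d^{k+1}).\tag{5}$$

*Proof.* Apply the equivalence $y=\operatorname{prox}_\psi(v)\iff v-y\in\partial\psi(y)$ to the first two lines of (3). Then use $b^k+Bu^k-d^k=2b^k-b^{k-1}$ and $1/(\alpha\rho)=\lambda/\beta$. □

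When $W\neq0$ we shall require the following structure.

> **(S)** $B\ne0$, every nonzero row of $B$ has exactly two nonzero entries, $1$ and $-1$, and $\varphi(d)=\sum_{e=1}^n\varphi_e(d_e)$.

Under (S), the nonzero rows of $B$ are the edges of a graph on $\{1,\dots,m\}$, and $\|B\|^2\ge2$.

## 3 Convergence Analysis

Fix $z^*=(u^*,b^*)\in Z$, and put $d^*:=Bu^*$, $s^*:=-B^\top b^*$ and $z^k:=(u^{k+1},b^k)$. A hat denotes the difference from the starred quantity, as in $\hat u^k:=u^k-u^*$. Proposition 2.1 gives

$$Ma^k=-\rho\hat s^{k+1}-\rho B^\top(2\hat b^k-\hat b^{k-1}),\qquad B\hat u^k=\hat d^k+c^k.\tag{6}$$

We use the notation

$$\|(u,b)\|_\rho^2:=\rho^{-1}\|u\|^2+\|b\|^2,\qquad Q(u,b):=\|(u,b)\|_\rho^2+2\langle Bu,b\rangle,\qquad \sigma:=\tfrac{\sqrt3}2\sqrt\rho\,\|B\|,$$

and, for $k\ge1$,

$$E_k:=\|(a^k,c^k)\|_\rho^2,\qquad G_k:=\langle\hat s^{k+1},\hat u^{k+1}\rangle+\langle\hat d^k,\hat b^k\rangle,\qquad D_k:=E_k+G_k.$$

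Both inner products in $G_k$ are nonnegative, because subdifferentials are monotone. Under (S), so is each individual product $\hat s_i^{k+1}\hat u_i^{k+1}$ and $\hat d_e^k\hat b_e^k$. Finally, let $U_k:=Q(\hat z^k)+\frac12\|c^{k+1}\|^2$.

The first lemma is the standard energy estimate in the metric of [9], with the refinement that leads to the constant $4/3$ in [1, 7].

**Lemma 3.1.** *If $\sigma<1$, then for $k\ge1$*

$$U_k-U_{k-1}+(1-\sigma)E_k+2G_k\le2\langle Wa^k,\hat u^{k+1}\rangle,\tag{7}$$

*and $\frac1{36}\|\hat z^k\|_\rho^2\le U_k\le C\|\hat z^k\|_\rho^2$ with an absolute constant $C$.*

*Proof.* By (6),

$$\hat s^{k+1}+B^\top\hat b^k=-\rho^{-1}a^k-B^\top c^k+Wa^k,\qquad \hat d^k-B\hat u^{k+1}=-c^k-Ba^k.\tag{8}$$

Taking inner products with $2\hat u^{k+1}$ and $2\hat b^k$ and adding, we get

$$Q(\hat z^k)-Q(\hat z^{k-1})+Q(a^k,c^k)+2G_k=2\langle Wa^k,\hat u^{k+1}\rangle.\tag{9}$$

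Write $a,c,c'$ for $a^k,c^k,c^{k+1}$. Monotonicity of $\partial\varphi$ gives $0\le\langle d^{k+1}-d^k,c'\rangle=\langle Ba-c'+c,c'\rangle$. Subtracting this from $Q(a,c)$ yields

$$Q(a,c)\ge\Big[E_k+\tfrac12\|c'-c\|^2\Big]+\langle Ba,2c-c'\rangle+\tfrac12\big(\|c'\|^2-\|c\|^2\big).$$

Moreover,

$$|\langle Ba,2c-c'\rangle|\le\sigma\big(\rho^{-1}\|a\|^2+\tfrac13\|2c-c'\|^2\big)\le\sigma\Big[E_k+\tfrac12\|c'-c\|^2\Big],$$

because $\|c\|^2+\frac12\|c'-c\|^2-\frac13\|2c-c'\|^2=\frac16\|c+c'\|^2$. Together with (9), this proves (7).

Now write $u,b'$ for $\hat u^{k+1},\hat b^{k+1}$, so that $\hat b^k=b'-c'$. The inequality $\langle Bu-c',b'\rangle=\langle\hat d^{k+1},\hat b^{k+1}\rangle\ge0$ gives

$$U_k\ge\rho^{-1}\|u\|^2-2\langle Bu,c'\rangle+\tfrac32\|c'\|^2+\|b'\|^2.$$

Since $\rho\|B\|^2<4/3$, we have $2|\langle Bu,c'\rangle|\le\frac{12}{13}\rho^{-1}\|u\|^2+\frac{13}9\|c'\|^2$. Hence $U_k\ge\frac1{18}(\rho^{-1}\|u\|^2+\|c'\|^2+\|b'\|^2)$, which implies the lower bound. The same monotonicity inequality gives $\|b'\|\le\|\hat b^k+Bu\|$, and the upper bound follows. □

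It remains to control the right side of (7). Define

$$J(h):=\sum_{i<j}|h_i-h_j|+2m\sum_i|h_i|.$$

The elements $\gamma$ of $\partial J(h)$ have the form

$$\gamma_i=\sum_{j\ne i}p_{ij}+2mp_i,\qquad p_{ij}=-p_{ji}\in\partial|\cdot|(h_i-h_j),\quad p_i\in\partial|\cdot|(h_i).\tag{10}$$

In particular $\|\gamma\|_\infty\le3m$. Suppose that $\rho wm\le1/16$. For $\tau\ge0$, let $H_\tau u$ be the solution $h$ of

$$M(u-h)\in\tau\,\partial J(h).$$

It exists and is unique, being the fixed point of the contraction $h\mapsto\operatorname{prox}_{\tau J}(Mu+\rho Wh)$. Clearly $H_0u=u$.

**Lemma 3.2.** *Suppose that $\rho wm\le1/16$. Let $h=H_\tau u$ and $h'=H_\tau u'$.*

*(a) If $0\le\tau'\le\tau$, then $\|H_\tau u-H_{\tau'}u\|_\infty\le4m(\tau-\tau')$.*

*(b) With $\chi:=\operatorname{sign}(h-h')$ and $\operatorname{sign}0:=0$, we have $\frac{15}{16}\|h-h'\|_1\le\langle\chi,M(u-u')\rangle$.*

*(c) If $|u_i|\le m\tau$, then $h_i=0$.*

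*(d) If $S\subset\{1,\dots,m\}$ is nonempty and $\max_Su-\min_Su\le|S|\tau/2$, then $h$ is constant on $S$.*

*Proof.* We first record the complete accretivity of $\partial J$, in the sense of [2]. Let $\gamma\in\partial J(y)$, $\gamma'\in\partial J(y')$ and $\chi_i=\phi(y_i-y_i')$, where $\phi$ is nondecreasing and $\phi(0)=0$. Then

$$\langle\gamma-\gamma',\chi\rangle=\sum_{i<j}(p_{ij}-p_{ij}')(\chi_i-\chi_j)+2m\sum_i(p_i-p_i')\chi_i\ge0.\tag{11}$$

Indeed, $\chi_i>\chi_j$ implies $y_i-y_j>y_i'-y_j'$, and so $p_{ij}\ge p'_{ij}$. The other terms are treated in the same way.

(a) Let $y=H_\tau u$ and $y'=H_{\tau'}u$, with corresponding subgradients $\gamma$ and $\gamma'$. Then

$$M(y-y')+\tau'(\gamma-\gamma')=-(\tau-\tau')\gamma.$$

Suppose that $\mu:=\|y-y'\|_\infty>0$. Take $\phi(t)=\operatorname{sign}t$ for $|t|\ge\mu$ and $\phi(t)=0$ otherwise. Pairing with $\chi$ and using (11) gives $(1-\rho w)\mu\|\chi\|_1\le3m(\tau-\tau')\|\chi\|_1$, which proves (a).

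(b) Pair the identity $M(h-h')+\tau(\gamma-\gamma')=M(u-u')$ with $\chi$. Then use (11) and $\langle\chi,M(h-h')\rangle\ge(1-\rho w)\|h-h'\|_1$.

For (c) and (d) we may assume $\tau>0$. Put $\tilde u:=u-\rho W(u-h)$. Then $\tilde u=h+\tau\gamma$ with $\gamma\in\partial J(h)$, and (a) gives $\|\tilde u-u\|_\infty\le4\rho wm\tau\le\tau/4$.

(c) If $h_i>0$, then $\gamma_i\ge m+1$ by (10), so $u_i>m\tau$. The case $h_i<0$ is symmetric.

(d) Suppose that $h$ is not constant on $S$. Let $S_1$ be the set where $h$ attains its maximum over $S$, and let $S_2:=S\setminus S_1$. For $i\in S_1$, $j\in S_2$ and $l\notin S$, we have $p_{ij}=1$, $p_{il}\ge p_{jl}$ and $p_i\ge p_j$. When (10) is averaged over $S_1$ or over $S_2$, the terms internal to that set cancel. So the mean of $\gamma$ over $S_1$ exceeds its mean over $S_2$ by at least $|S_2|+|S_1|$. Hence $\max_S\tilde u-\min_S\tilde u>|S|\tau$. But this difference is at most $|S|\tau/2+\tau/2\le|S|\tau$, a contradiction. □

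By (a) and (c), the path $\tau\mapsto H_\tau u$ is Lipschitz and vanishes for large $\tau$. We may therefore define

$$\Phi(u):=-\int_0^\infty\Big\langle W\tfrac{d}{d\tau}H_\tau u,\ H_\tau u\Big\rangle\,d\tau .$$

**Lemma 3.3.** *If $\rho wm\le1/16$, then $|\Phi(u)|\le8w\|u\|^2$ and*

$$\big|\langle W(u-u'),u\rangle-\Phi(u)+\Phi(u')\big|\le8wm\int_0^\infty\|H_\tau u-H_\tau u'\|_1\,d\tau .$$

*Proof.* The function $\tau\mapsto(H_\tau u)_i$ is $4m$-Lipschitz and vanishes for $\tau\ge|u_i|/m$. The integral of its absolute value is thus at most $2u_i^2/m$. Since $\|W\frac d{d\tau}H_\tau u\|_\infty\le4wm$, the first assertion follows.

Let $h=H_\tau u$ and $h'=H_\tau u'$, and let a dot denote $d/d\tau$. For almost every $\tau$,

$$-\frac d{d\tau}\langle W(h-h'),h\rangle=-\langle W\dot h,h\rangle+\langle W\dot h',h'\rangle+\langle W\dot h',h-h'\rangle-\langle W(h-h'),\dot h\rangle .$$

Each of the last two terms is at most $4wm\|h-h'\|_1$ in absolute value. Integration over $(0,\infty)$ completes the proof. □

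The next lemma is the main estimate. Its constant does not depend on the graph.

**Lemma 3.4.** *If (S) holds, $\sigma<1$ and $\rho wm\le1/16$, then for $k\ge2$*

$$\int_0^\infty\|H_\tau\hat u^{k+1}-H_\tau\hat u^k\|_1\,d\tau\le42\sqrt\rho\,(D_k+D_{k-1}).$$

*Proof.* Note that $\rho\le2/3$, since $\|B\|^2\ge2$. For each row $e$ of $B$ put

$$\delta_e:=\min\{|\hat d_e^k|,|\hat d_e^{k-1}|\},\qquad \eta_e:=|c_e^k|+|c_e^{k-1}|+|(Ba^k)_e|+|(Ba^{k-1})_e|.$$

By (6), $B\hat u^k=\hat d^k+c^k=\hat d^{k-1}+c^{k-1}+Ba^{k-1}$. Also $B\hat u^{k+1}=B\hat u^k+Ba^k$. Therefore

$$\max\{|(B\hat u^k)_e|,\ |(B\hat u^{k+1})_e|\}\le\delta_e+\eta_e.\tag{12}$$

Fix $\tau>0$, and keep only the edges with $\delta_e\le\tau/4$. As $\tau$ varies, finitely many subgraphs arise. In each of them fix a spanning tree $T_S$ of every connected component $S$. Call $S$ *good* if

$$\sum_{e\in T_S}\eta_e+\sum_{i\in S}|a_i^k|\le|S|\tau/4,\tag{13}$$

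and *bad* otherwise. Let $h=H_\tau\hat u^{k+1}$, $h'=H_\tau\hat u^k$ and $\chi=\operatorname{sign}(h-h')$. Let $\chi^\circ$ equal $\chi$ on the good components and $0$ on the bad ones. Lemma 3.2(b) gives

$$\tfrac{15}{16}\|h-h'\|_1\le\langle\chi^\circ,Ma^k\rangle+\sum_{i\text{ in a bad component}}|(Ma^k)_i|.\tag{14}$$

*The good components.* By (12) and (13), both $\hat u^k$ and $\hat u^{k+1}$ vary by at most $|S|\tau/2$ on a good component $S$. By Lemma 3.2(d), $\chi$ is constant on $S$. If some $i\in S$ has $|\hat u_i^{k+1}|\le m\tau/2$, then (13) gives $|\hat u_i^k|\le m\tau$. In that case $\chi=0$ on $S$, by Lemma 3.2(c).

Thus $B\chi^\circ$ vanishes on the kept edges, and $\chi_i^\circ=0$ whenever $|\hat u_i^{k+1}|\le m\tau/2$. It follows from (6) that

$$\langle\chi^\circ,Ma^k\rangle\le\rho\sum_{i:\,|\hat u_i^{k+1}|>m\tau/2}|\hat s_i^{k+1}|+2\rho\sum_{e:\,\delta_e>\tau/4}\big(2|\hat b_e^k|+|\hat b_e^{k-1}|\big).$$

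The integral of the right side over $\tau\in(0,\infty)$ is at most

$$\rho\Big(\tfrac2m\langle\hat s^{k+1},\hat u^{k+1}\rangle+16\langle\hat d^k,\hat b^k\rangle+8\langle\hat d^{k-1},\hat b^{k-1}\rangle\Big)\le16\rho\,(G_k+G_{k-1}).\tag{15}$$

Here we used that the individual products in these inner products are nonnegative.

*The bad components.* Let $(t_l)$ list all the numbers $\eta_e$ and $|a_i^k|$, and let $N(\tau)$ be the number of vertices in bad components. The left side of (13) has fewer than $2|S|$ terms. So for a bad component, the terms exceeding $\tau/16$ add up to more than $|S|\tau/8$. Different components involve different terms, and hence

$$\tau N(\tau)\le8\sum_{l:\,t_l>\tau/16}t_l .$$

Let $\mu_i$ be the Lebesgue measure of the set of $\tau$ for which $i$ lies in a bad component. The integral of $\tau$ over this set is at least $\mu_i^2/2$. Consequently,

$$\|\mu\|^2\le2\int_0^\infty\tau N(\tau)\,d\tau\le256\big(\|\eta\|^2+\|a^k\|^2\big).$$

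Since $\rho\|B\|^2<4/3$, the Cauchy-Schwarz inequality gives $\|\eta\|^2\le\frac{14}3(E_k+E_{k-1})$. Also $\|a^k\|^2\le\rho E_k\le\frac23E_k$. Hence $\|\mu\|\le37(E_k+E_{k-1})^{1/2}$. The integral of the last sum in (14) is therefore

$$\sum_i|(Ma^k)_i|\,\mu_i\le\tfrac{17}{16}\|a^k\|\,\|\mu\|\le\tfrac{17}{16}\cdot37\sqrt\rho\,(E_k+E_{k-1}).\tag{16}$$

The lemma follows from (14)-(16), because $\frac{17}{15}\cdot37<42$ and $\rho\le\sqrt\rho$. □

We can now prove the convergence theorem.

**Theorem 3.5.** *Suppose that $Z\neq\emptyset$, that either (S) holds or $W=0$, and that (2) holds. Then the scheme (3) has the following properties.*

*(i) For all initial vectors, $(u^k,b^k)$ converges to a point of $Z$. In particular, $u^k$ converges to a solution of (1).*

*(ii) There is a constant $C$ such that, for all $(u^*,b^*)\in Z$, all initial vectors and all $k$,*
$$\|u^k-u^*\|\le C\big(\|u^0-u^*\|+\|d^0-Bu^*\|+\|b^0-b^*\|\big).$$

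*(iii) If $\varphi$ is polyhedral, the convergence in (i) is R-linear.*

*Proof.* Let $\theta:=\sqrt\rho\,wm$. Condition (2) reads $\sigma+1400\,\theta<1$. If $W\ne0$, then $\rho\le2/3$, so $\rho wm\le\theta<1/1400$ and the preceding lemmas apply. Lemmas 3.3 and 3.4 give, for $k\ge2$,

$$2\langle Wa^k,\hat u^{k+1}\rangle\le2\Phi(\hat u^{k+1})-2\Phi(\hat u^k)+672\,\theta\,(D_k+D_{k-1}).$$

If $W=0$, this holds trivially with $\Phi=0$. Define

$$V_k:=U_k-2\Phi(\hat u^{k+1})+672\,\theta D_k,\qquad \varepsilon:=1-\sigma-1344\,\theta>0 .$$

By (7),

$$V_k+\varepsilon D_k\le V_{k-1}\qquad(k\ge2).$$

Since $2|\Phi(\hat u^{k+1})|\le16\rho w\|\hat z^k\|_\rho^2\le\frac1{72}\|\hat z^k\|_\rho^2$, Lemma 3.1 gives $V_k\ge\frac1{72}\|\hat z^k\|_\rho^2$. In the other direction, (9) bounds $G_k$, and hence $V_k$, by a constant times $\|\hat z^k\|_\rho^2+\|\hat z^{k-1}\|_\rho^2$. Therefore, for all $j\ge1$,

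$$\sup_{k\ge j}\|\hat z^k\|_\rho^2+\sum_{k>j}E_k\le C\big(\|\hat z^j\|_\rho^2+\|\hat z^{j-1}\|_\rho^2\big),\tag{17}$$

where $C$ is independent of $j$, $z^*$ and the initial vectors.

(i) By (17), the sequence $z^k$ is bounded and $E_k\to0$. By (8), the vector

$$v^k:=(s^{k+1}+B^\top b^k,\ d^k-Bu^{k+1})$$

satisfies $\|v^k\|=O(E_k^{1/2})$. Subdifferentials have closed graphs, so every cluster point of $z^k$ lies in $Z$. Choose such a cluster point as $z^*$. The right side of (17) then tends to zero along a subsequence, and so $z^k\to z^*$.

(ii) One step of (3) is a Lipschitz map that fixes $(u^*,Bu^*,b^*)$. The assertion follows from (17) with $j=1$.

(iii) We have $v^k\in\mathcal A(z^k)$ and $Z=\mathcal A^{-1}(0)$, where

$$\mathcal A(u,b):=\{(s+B^\top b,\ d-Bu):\ \beta s\in\lambda\,\partial\|\cdot\|_1(u-x),\ \beta b\in\partial\varphi(d)\}.$$

The graph of $\mathcal A$ is a finite union of polyhedra. For such a map, Robinson's theorem [17] gives a constant $C'$ with $\operatorname{dist}(z,\mathcal A^{-1}(0))\le C'\|v\|$ whenever $v\in\mathcal A(z)$ and $\|v\|$ is sufficiently small. For large $j$, apply (17) with the point $z^*\in Z$ nearest to $z^j$. This gives $\sum_{k>j}E_k\le C''E_j$. The tails of $\sum E_k$ therefore decay geometrically, which proves (iii). □

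The case $W=0$ contains Theorem 3.5 of [13] and is the known result of [1, 7]. The new content is the case $W\neq0$.

## 4 Denoising Algorithms

Let $m=q^2$ with $q\ge2$. Let $B$ be the first-order difference matrix of a $q\times q$ image, as in [13, (34)], and let $\varphi=\|\cdot\|_1$. This is the anisotropic model. Condition (S) holds with the pixel grid as the graph, $Z\ne\emptyset$, and $\|B\|^2<8$.

We sweep each column from top to bottom and take the columns from left to right. Let $(W_0)_{ij}=1$ if pixel $j$ is the upper or the left neighbor of pixel $i$, and $(W_0)_{ij}=0$ otherwise. We consider (3) with

$$W=\kappa W_0,\qquad0\le\kappa\le1 .$$

The choice $\kappa=0$ gives Algorithm 1 of [13], and $\kappa=1$ gives Algorithm 2. (We read formula (40) of [13] as the Gauss-Seidel form of Step 1 of Algorithm 1; some signs of its $d$-terms are misprinted.) Since $w\le2\kappa$, Theorem 3.5 yields the following result.

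**Theorem 4.1.** *If $\sqrt\rho\,(\sqrt6+2800\,\kappa m)\le1$, then for every image $x$, every $\lambda>0$ and all initial vectors, $u^k$ converges R-linearly to a solution of the anisotropic model, and the stability estimate of Theorem 3.5(ii) holds.*

For any other fixed order of the pixels we have $w\le4\kappa$, so the same conclusion holds with $5600$ in place of $2800$.

The next theorem shows that the dependence on $\kappa m$ is necessary for the order of [13].

**Theorem 4.2.** *There are absolute constants $q_0$ and $C_1$ with the following property. For every $q\ge q_0$ there exist $x\in\{0,\pm1,\pm2\}^m$ and $\lambda\in(2,3)$ for which the anisotropic model has a unique solution $u^*$. For every $\beta>0$ there is $b^*$ with $(u^*,b^*)\in Z$ such that, whenever $\kappa\in(0,1]$ and $\rho_1:=(C_1/(\kappa m))^2\le1/2$, the following hold.*

*(i) For every $\rho\in[\rho_1,1/2]$ there is $\varepsilon_0>0$ such that some initial vectors arbitrarily close to $(u^*,Bu^*,b^*)$ generate an iterate with $\|u^k-u^*\|\ge\varepsilon_0$.*

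*(ii) For some $\rho\in(0,\rho_1)$, there are initial vectors arbitrarily close to $(u^*,Bu^*,b^*)$ for which $u^k$ does not converge.*

The proof is given in Section 5. Let $\rho_*(q)$ be the supremum of the numbers $\bar\rho$ such that Algorithm 2 converges on the anisotropic model for all $\rho<\bar\rho$, all $x,\lambda,\beta$ and all initial vectors. Taking $\kappa=1$ in Theorems 4.1 and 4.2(ii), we obtain the order of this threshold.

**Corollary 4.3.** *For all sufficiently large $q$,*

$$(2803\,m)^{-2}\le\rho_*(q)\le C_1^2\,m^{-2}.$$

## 5 An Unstable Test Image

The image consists of two thin lines that wind across the grid. Each supports a slow oscillation, and the sweep couples the two oscillations. In this section $\delta\in(0,1/16]$ is a constant to be fixed in Lemma 5.3, $q$ is large, and all constants implied by $O(\cdot)$ are absolute.

Let $R$ be the largest even integer with $6R\le q$, and put $\ell:=Rq/2$ and $N:=\ell-1$. For $r=0,\dots,R-1$ put $t_r:=2r/R$. Call $r$ a *contact index* if

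$$r\text{ is even and }|t_r-\tfrac38|\le\delta,\qquad\text{or}\qquad r\text{ is odd and }|t_r-\tfrac58|\le\delta .$$

*Band* $r$ consists of two rows. Its lower row is row $6r+4$. Its upper row is row $6r+3$ if $r$ is a contact index, and row $6r+2$ otherwise.

Define two paths of pixels $P_+$ and $P_-$ as follows.

- Both start in column 1 of band $0$ and end in column 1 of band $R-1$. They cross even bands from left to right and odd bands from right to left.
- $P_+$ uses the upper row of even bands and the lower row of odd bands. $P_-$ uses the other rows.
- After an even band, $P_+$ descends to the next band along column $q-1$, and $P_-$ along column $q-3$. After an odd band, $P_+$ descends along column $4$, and $P_-$ along column $2$.

The paths are disjoint, and distinct horizontal segments of one path are at least four rows apart. Two pixels of one path are neighbors only if they are consecutive on it. Each pixel of a path has exactly two neighbors outside that path, and a pixel outside a path has at most two neighbors on it. The two paths touch each other only in the contact bands, each of which contains $q-6$ vertical edges joining them.

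Number the pixels $1,2,\dots$ along each path. A pixel on the horizontal segment in band $r$ has number $rq+O(q)=\ell\,(t_r+O(1/q))$. Let $F_+$ consist of the pixels of $P_+$ numbered $p+1$, and $F_-$ of the pixels of $P_-$ numbered $\lfloor\ell/4\rfloor+p+1$, where $p=1,\dots,N$. Put $F:=F_+\cup F_-$. For large $q$, all edges joining the two paths have both ends in $F$.

Finally, let $u^*=\pm1$ on $P_\pm$ and $u^*=0$ elsewhere, and set

$$x:=2u^*\text{ on }F,\qquad x:=u^*\text{ off }F,\qquad\lambda:=2+\tfrac1{2N}.$$

**Lemma 5.1.** *The vector $u^*$ is the unique solution of the model. There is $b^*$ with $(u^*,b^*)\in Z$ such that $|\beta b_e^*|<1$ whenever $(Bu^*)_e=0$, and $|\beta(B^\top b^*)_i|<\lambda$ for $i\notin F$.*

*Proof.* We construct $y=\beta b^*$. Where $(Bu^*)_e\ne0$, let $y_e=\operatorname{sign}(Bu^*)_e$. These edges contribute $\pm2$ to $(B^\top y)_i$ for $i\in P_\pm$, and a number in $[-2,2]$ for every other $i$.

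On the edges of $P_\pm$, choose $y$ so that they contribute $\pm\frac1{2N}$ at each pixel of $F_\pm$, $\mp\frac14$ at each of the two pixels next to $F_\pm$ along the path, and $0$ elsewhere. These numbers sum to zero, so this is possible with $|y_e|\le1/2$. Let all other entries of $y$ be zero.

Then $(B^\top y)_i=\pm\lambda$ on $F_\pm$, where $u_i^*-x_i=\mp1$, and $|(B^\top y)_i|\le2$ off $F$. Hence $(u^*,y/\beta)\in Z$, with the stated strict inequalities.

For every $u$,

$$\lambda\|u-x\|_1+\|Bu\|_1\ge-\langle B^\top y,u-x\rangle+\langle y,Bu\rangle=\langle B^\top y,x\rangle ,$$

with equality at $u^*$. Equality forces $u=x$ off $F$ and $(Bu)_e=0$ along both paths. Thus it holds only for $u=u^*$. □

Let $B_F$ be obtained from $B$ by keeping the columns in $F$ and replacing by zero every row that is not an edge of $P_+$ or $P_-$. The matrix $A:=B_F^\top B_F$ consists of two diagonal blocks $\operatorname{tridiag}(-1,2,-1)$ of order $N$. Let $T$ be the principal submatrix of $W_0$ indexed by $F$, and define

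$$L:=A^{-1}(\rho^{-1}I-\kappa T),\qquad\Theta(\nu):=(\operatorname{Im}\nu)^2-\operatorname{Re}\nu+\tfrac34 .$$

**Lemma 5.2.** *Let $\nu$ be an eigenvalue of $L$. If $\Theta(\nu)>0$, then the conclusion of Theorem 4.2(i) holds for this $\rho$. If $\Theta(\nu)=0$, then the conclusion of Theorem 4.2(ii) holds for this $\rho$.*

*Proof.* Since $T$ is nilpotent, $\nu\neq0$. Write $1-\nu=(t+\mathrm it')^2$ with $t\ge0$, and put $\omega:=t+\mathrm it'-1\ne0$ and $\zeta:=1+1/\omega$. Direct computation gives

$$\nu(\zeta-1)^2+2\zeta-1=0,\qquad|\zeta|^2-1=\frac{2t-1}{|\omega|^2},\qquad\Theta(\nu)=(t^2-\tfrac14)(1+4t'^2).\tag{18}$$

Thus $|\zeta|-1$ has the sign of $\Theta(\nu)$.

Let $\xi$ be an eigenvector for $\nu$ with $\operatorname{Re}\xi\ne0$, regarded as zero off $F$. For an integer $K\ge0$ and $\varepsilon>0$, set

$$u^k:=u^*+\varepsilon\operatorname{Re}(\zeta^{k-K}\xi),\qquad b^k:=b^*+\varepsilon\operatorname{Re}\Big(\frac{\zeta^{k-K+1}}{\zeta-1}B_F\xi\Big),\qquad d^k:=Bu^k-(b^k-b^{k-1}).$$

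On the rows with $(Bu^*)_e=0$ we have $d_e^k=0$. On the other rows, $d_e^k=(Bu^k)_e$ and $b_e^k=b_e^*$. Off $F$ we have $u^k=x$. On $F$, the vector $s^{k+1}$ defined in (4) satisfies

$$s^{k+1}-s^*=-\varepsilon\operatorname{Re}\Big(\frac{\zeta^{k-K}}{\zeta-1}\big[\nu(\zeta-1)^2+2\zeta-1\big]A\xi\Big)=0 .$$

Suppose that $|\zeta|\ge1$. For $k\le K$, all deviations from the starred quantities are bounded by a multiple of $\varepsilon$ that is independent of $K$. Choose $\varepsilon$ so small that the strict inequalities of Lemma 5.1 persist, as do the nonzero signs of $u^*-x$ and $Bu^*$. Then (4) and (5) hold, and by Proposition 2.1 these vectors are the iterates of (3) up to index $K$.

If $|\zeta|>1$, the initial vectors tend to $(u^*,Bu^*,b^*)$ as $K\to\infty$, while $u^K-u^*=\varepsilon\operatorname{Re}\xi$. This is the first assertion.

If $|\zeta|=1$, take $K=0$. The formulas then describe the iterates for all $k$. Since $\zeta\ne1$, the sequence $\operatorname{Re}(\zeta^k\xi)$ has Cesàro limit zero. It also has the nonzero cluster point $\operatorname{Re}\xi$, so it does not converge. □

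**Lemma 5.3.** *There are absolute constants $\delta$, $q_0$ and $c_1>0$ such that, for $q\ge q_0$, $0<\kappa\le1$ and $0<\rho\le1/2$, the matrix $L$ has an eigenvalue $\nu$ with*

$$\operatorname{Im}\nu\ge c_1\kappa\ell^2,\qquad\operatorname{Re}\nu\le\ell^2/\rho .$$

*Proof.* Put

$$\Gamma:=\ell^{-2}A^{-1},\qquad X:=\Gamma^{1/2}(I-T)\Gamma^{1/2},\qquad\epsilon:=\frac{\kappa}{\rho^{-1}-\kappa}\in(0,1].$$

Then $L$ is similar to $(\rho^{-1}-\kappa)\ell^2(\Gamma+\epsilon X)$.

The eigenvalues of $\Gamma$ are $(2\ell\sin\frac{j\pi}{2\ell})^{-2}$, $j=1,\dots,N$, each double. Its diagonal entries are $p(\ell-p)/\ell^3\le1/\ell$. Let $g$ be the eigenvalue with $j=2$. For large $q$, we have $1/40\le g\le1/30$, and $g$ is at distance at least $1/100$ from the other eigenvalues. Its eigenspace has the orthonormal basis $v_+,v_-$, where $v_\pm$ equals $\sqrt{2/\ell}\,\sin(2\pi p/\ell)$ at the $p$-th pixel of $F_\pm$ and vanishes on $F_\mp$.

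*The norm of $X$.* Write $T=T_1+T_2$, where $T_1$ comes from edges within one path and $T_2$ from edges joining the paths. Let $y$ and $y'$ be images of unit vectors under $\Gamma^{1/2}$. Each has sup norm at most $\ell^{-1/2}$ and Euclidean norm at most $1$, and $\|B_Fy\|=1/\ell$. With $n_i:=\sum_j(T_1)_{ij}$,

$$\langle y',(I-T_1)y\rangle=\sum_i(1-n_i)y_i'y_i+\sum_{i,j}(T_1)_{ij}\,y_i'(y_i-y_j).$$

We have $n_i=1$ except at the $O(q)$ corners and endpoints, where $n_i\le2$. So the right side is $O(q/\ell)=O(1/q)$.

The even contact bands contain $\delta\ell+O(q)$ joining edges in total, and so do the odd ones. Hence $|\langle y',T_2y\rangle|\le2\delta+O(1/q)$, and

$$\|X\|\le2\delta+O(1/q).$$

*The compression of $X$.* Across a joining edge in band $r$, the product of the values of $v_+$ and $v_-$ is

$$\frac2\ell\Big(\sin(2\pi t_r)\sin\big(2\pi(t_r-\tfrac14)\big)+O(1/q)\Big)=\frac1\ell\big(-\sin4\pi t_r+O(1/q)\big).$$

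Here $-\sin4\pi t_r$ equals $1+O(\delta^2)$ in even contact bands, where $P_+$ lies above $P_-$. It equals $-1+O(\delta^2)$ in odd contact bands, where $P_-$ lies above $P_+$. Consequently,

$$\langle v_-,T_2v_+\rangle=\delta+O(\delta^3+1/q),\qquad\langle v_+,T_2v_-\rangle=-\delta+O(\delta^3+1/q).$$

In the basis $v_+,v_-$, the compression of $X$ to the eigenspace is therefore

$$g\delta\,\Omega+O(\delta^3+1/q),\qquad\Omega:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

*The eigenvalue.* Let $\mu$ range over the disc $|\mu-g-\mathrm i\epsilon g\delta|\le\epsilon g\delta/2$. For small $\delta$ and large $q$, the compression of $\Gamma+\epsilon X-\mu I$ to $\{v_+,v_-\}^\perp$ has an inverse of norm at most $200$. Taking the Schur complement, we see that $\mu$ is an eigenvalue of $\Gamma+\epsilon X$ exactly when

$$\det\big((g-\mu)I+\epsilon g\delta\,\Omega+Y(\mu)\big)=0,$$

where $Y$ is analytic and $\|Y(\mu)\|=\epsilon\,O(\delta^2+1/q)$. Fix $\delta$, and then $q_0$, so that $\|Y(\mu)\|<\epsilon g\delta/2$.

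On the boundary of the disc, the normal matrix $(g-\mu)I+\epsilon g\delta\,\Omega$ has singular values at least $\epsilon g\delta/2$. So the determinant does not vanish there when $Y$ is replaced by $tY$ with $0\le t\le1$. For $t=0$ it vanishes at the center. By the argument principle, it has a zero $\mu$ in the disc for $t=1$.

This zero satisfies $\operatorname{Im}\mu\ge\epsilon g\delta/2$ and $|\mu|\le1$. Thus $\nu=(\rho^{-1}-\kappa)\ell^2\mu$ has the required properties, with $c_1=\delta/80$. □

*Proof of Theorem 4.2.* Enlarge $q_0$ so that $\ell\ge m/13$, and put $C_1:=13/c_1$. If $\rho_1\le\rho\le1/2$, then $c_1^2\kappa^2\ell^4\ge\ell^2/\rho$. The eigenvalue of Lemma 5.3 then has $\Theta(\nu)>0$, and Lemmas 5.1 and 5.2 give (i).

Let $\Psi(\rho)$ be the maximum of $\Theta$ over the eigenvalues of $L$. This function is continuous, and $\Psi(\rho_1)>0$. For fixed $q$, the matrix $L$ differs from the positive definite matrix $\rho^{-1}A^{-1}$ by a matrix independent of $\rho$. As $\rho\to0$, the eigenvalues of $L$ therefore have bounded imaginary parts and real parts tending to $+\infty$. Hence $\Psi(\rho)<0$ for small $\rho$, and $\Psi$ vanishes somewhere in $(0,\rho_1)$. Lemma 5.2 gives (ii). □

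## 6 Conclusions

The convergence theorem of [13] extends to component-wise Gauss-Seidel sweeps when $B$ is an incidence matrix and the regularizer is separable. For the anisotropic L1/TV model and the sweep of [13], the step size threshold that guarantees convergence for all data and all initial vectors has exact order $m^{-2}$. The corresponding threshold for the simultaneous update is at least $1/6$.

These are worst-case statements, and they do not contradict the experiments in [13]. The constants have not been optimized. For a prescribed $\rho\in[C_1^2m^{-2},1/2]$ we have proved instability only. Nonconvergence is proved for a particular smaller $\rho$, from initial vectors near the solution rather than from the default initialization of [13]. The isotropic total-variation does not satisfy (S), and we have not determined its threshold.
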